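\documentclass[a4paper,12pt]{amsart}
\usepackage[lmargin=2.4cm,rmargin=2.25cm,bmargin=3cm,tmargin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abcmcmc}{\textsc{abc}-\textsc{mcmc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

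\begin{document}

\title[On the complexity of self-tuned ABC-MCMC]{On the complexity of
self-tuned approximate Bayesian computation Markov chain Monte Carlo:
polynomial bounds under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Acceptance rate, adaptive Markov chain Monte Carlo, approximate
Bayesian computation, log-concavity, regression correction, tolerance choice}

\begin{abstract}
Vihola and Franks suggested running approximate Bayesian computation Markov
chain Monte Carlo with an inflated tolerance, tuned by the acceptance rate, and
correcting the output afterwards. We bound the total cost of this strategy, for a
uniform prior on a convex body, the simple cut-off and Gaussian random walk
proposals. If the approximate likelihood is log-concave, an acceptance rate
$\alpha$ implies polynomial decay of correlations with any exponent below
$\alpha/(2-\alpha)$, and no larger exponent than this holds uniformly in the
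dimension. Under joint log-concavity in parameter and tolerance, and if the desired
acceptance rate is attainable, simultaneous adaptation of tolerance and covariance
with two small constant step sizes takes the chain from near the prior to
equilibrium. The time needed is polynomial in the dimension and in the logarithm of
the cost of rejection sampling. Finally, consider a regular, well-specified model with
$n$ observations, $d$ nearly Gaussian summaries and a convex moment-matching
criterion. There, regression correction of the output recovers the Gaussian
large-sample posterior with a number of simulations polynomial in $d$, $\log n$ and
the regularity constants, as long as these are at most a small power of $n$. The
degrees of our polynomials are large.
\end{abstract}

\maketitle

\section{Introduction}

Approximate Bayesian computation replaces evaluations of a likelihood by
simulations. Given a parameter $\theta\in\T\subset\R^p$, a simulator returns a
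pseudo-observation $Y_\theta$ and its distance $D_\theta\ge0$ from the data $y^*$.
Throughout this paper, the prior is uniform on a convex body $\T$, and inference is
based on the pseudo-posterior
\begin{equation}\label{eq:post}
  \pi_\delta=L_\delta/c_\delta,\qquad\text{where}\qquad
  L_\delta(\theta)=1(\theta\in\T)\,\P(D_\theta\le\delta),\qquad
  c_\delta=\int L_\delta(\theta)\,\ud\theta,
\end{equation}
and $\delta>0$ is the tolerance. Rejection sampling spends $\vol(\T)/c_\delta$
simulations per draw on average. For an accurate tolerance, this number typically grows
exponentially with the number of summary statistics, and like $n^{p/2}$ with the
number $n$ of observations \citep[cf.][]{barber,frazier}.

\citet{vihola-franks} proposed to run the Markov chain of \citet{marjoram} with an
inflated tolerance, and to remove the resulting bias afterwards, by reweighting or by
the regression of \citet{beaumont}. They tune the tolerance towards an acceptance rate
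of $0.1$, while the proposal covariance is learnt as in \citet{haario}. In their
experiments this works from a draw of the prior, whereas most chains with a fixed
tolerance never move. Their convergence theorem gives no rate. It concerns a fixed
proposal, and assumes that the tolerance stays in a compact set. They also ask for a
Markov chain counterpart of the large-sample theory of \citet{li-a,li-b}.

We address three questions about this approach. First, does the acceptance rate say
anything about mixing? For log-concave $L_\delta$, we show in Section~\ref{sec:mixing}
that it controls the tails of the holding times, with constants free of the dimension,
and we find the sharp exponent. Second, how long does the tuning take? Under joint
log-concavity, Section~\ref{sec:adapt} shows that a version with constant step sizes
needs a number of simulations polynomial in $p$ and in the \emph{logarithm} of the cost
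of rejection sampling. Stability of the adaptation is part of the conclusion. Third,
is the final answer right? Section~\ref{sec:reg} treats regular non-linear models with
a convex moment-matching criterion, for which $L_\delta$ need not be log-concave. The
whole procedure, started from the prior, then recovers the Gaussian large-sample
posterior at a cost polynomial in the number of summaries and in $\log n$.

\section{Acceptance rate and mixing}\label{sec:mixing}

Let $m_\delta$ and $\Sigma_\delta$ be the mean and covariance of $\pi_\delta$, and let
$\tilde\pi_\delta$ be the joint law of a prior draw and its pseudo-observation, given
that the distance is at most $\delta$. We write $q_S$ for the $N(0,S)$ density,
$|x|_S=(x^\tr S^{-1}x)^{1/2}$, and $\|\uarg\|$ for the operator norm.

\begin{algo}[\abcmcmc($\delta,S$)]\label{alg:mcmc}
Given $(\Theta_0,Y_0)$, for $k=1,2,\ldots$:
\begin{enumerate}[(i)]
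\item Draw $\tilde\Theta_k\sim N(\Theta_{k-1},S)$. If $\tilde\Theta_k\in\T$, run the
simulator at $\tilde\Theta_k$ to get $\tilde Y_k$ and $\tilde D_k$.
\item If $\tilde\Theta_k\in\T$ and $\tilde D_k\le\delta$, put $A_k=1$ and
$(\Theta_k,Y_k)=(\tilde\Theta_k,\tilde Y_k)$. Otherwise put $A_k=0$ and
$(\Theta_k,Y_k)=(\Theta_{k-1},Y_{k-1})$.
\end{enumerate}
\end{algo}

With $w=(\delta,S)$, the acceptance probability at $\theta$ and the stationary
acceptance rate are
\[
  a_w(\theta)=(q_S*L_\delta)(\theta),\qquad \alpha(w)=\pi_\delta(a_w).
\]
The chain can stay very long at a state which was accepted by luck, because $a_w$ may be
tiny there. Tuning only controls the mean $\alpha(w)$. The following result shows how
much this mean determines.

\begin{theorem}\label{thm:mixing}
Let $\alpha\in(0,1)$ and $\kappa=\alpha/(2-\alpha)$.
\begin{enumerate}[(i)]
\item For $0<r<\kappa$, there is a constant $C$, depending only on $\alpha$ and $r$,
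with the following property. If $L_\delta$ is log-concave and $\alpha(w)\ge\alpha$, then
\begin{equation}\label{eq:moment}
  \pi_\delta(a_w^{-r})\le C,
\end{equation}
and the stationary chain satisfies, for all $|f|,|g|\le1$ and $k\ge1$,
\begin{equation}\label{eq:cov}
  \big|\cov\big(f(\Theta_0),g(\Theta_k)\big)\big|\le C\,(\Psi/k)^r,\qquad
  \Psi=1+\log(p+1)\,\|S^{-1/2}\Sigma_\delta S^{-1/2}\|.
\end{equation}
\item For $r>\kappa$, neither \eqref{eq:moment} nor \eqref{eq:cov} holds with such a
constant.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. Theorem~\ref{thm:mixing} requires no smoothness, and no
pointwise lower bound on $L_\delta$ or $a_w$. With the usual scaling
$S=2.38^2\Sigma_\delta/p$, the time scale $\Psi$ is of order $p\log(p+1)$.

\section{Tolerance and covariance adaptation}\label{sec:adapt}

The next algorithm is the simultaneous adaptation of \citet{vihola-franks}, with a
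general proposal scale $\lambda>0$. It differs from theirs in the initialisation and in
the step sizes. Ours are constant, and that of the tolerance is smaller by a factor
$\rho$.

\begin{algo}\label{alg:adapt}
Given $\alpha^*,\gamma,\rho\in(0,1)$ and $(\Theta_0,Y_0,\delta_0,\mu_0,\Gamma_0)$, for
$k=1,\ldots,N$:
\begin{enumerate}[(i)]
\item Obtain $(\Theta_k,Y_k,A_k)$ by one step of
\abcmcmc($\delta_{k-1},\lambda\Gamma_{k-1}$).
\item $\log\delta_k=\log\delta_{k-1}+\rho\gamma(\alpha^*-A_k)$.
\item $\mu_k=\mu_{k-1}+\gamma(\Theta_k-\mu_{k-1})$.
\item $\Gamma_k=\Gamma_{k-1}+\gamma\{(\Theta_k-\mu_{k-1})(\Theta_k-\mu_{k-1})^\tr
-\Gamma_{k-1}\}$.
\end{enumerate}
For $k>N$, perform step (i) only, keeping
$(\delta_k,\mu_k,\Gamma_k)=(\delta_N,\mu_N,\Gamma_N)$.
\end{algo}

The acceptance rate of the ideally preconditioned chain, and the error of the
learnt moments, are
\[
  \bar\alpha(\delta)=\alpha(\delta,\lambda\Sigma_\delta),\qquad
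  e_k=|\mu_k-m_{\delta_k}|_{\Sigma_{\delta_k}}
  +\|\Sigma_{\delta_k}^{-1/2}\Gamma_k\Sigma_{\delta_k}^{-1/2}-I\|.
\]

\begin{assumption}\label{a:lc}
For some $0<\xi\le\alpha^*/2$, some $0<\delta_-<\delta_+\le\delta_0$ and an integer $M$:
\begin{enumerate}[(i)]
\item $(\theta,\delta)\mapsto L_\delta(\theta)$ is log-concave.
\item $\bar\alpha\ge\alpha^*+\xi$ on $[\delta_+,\delta_0]$, and
$\bar\alpha\ge\alpha^*-\xi$ on $[\delta_-,\delta_0]$ with equality at $\delta_-$.
\item $\Theta_0\sim\pi_{\delta_0}$, and $\mu_0,\Gamma_0$ are fixed with $e_0\le1/4$.
\item $M\ge\max\big\{p,\ 1/\lambda,\ 1/\xi,\ \log(\delta_0/\delta_-),\
\log\big(\vol(\T)/c_{\delta_-/2}\big)\big\}$.
\end{enumerate}
\end{assumption}

By Pr\'ekopa's theorem, (i) holds if $D_\theta=G(\theta,U)$, where $G$ is convex and $U$
has a log-concave law. An example is a linear model with log-concave noise and any norm
as the distance. In (ii), one may take $\delta_\pm$ to be the largest tolerances below
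$\delta_0$ with $\bar\alpha=\alpha^*\pm\xi$, provided that they exist and
$\bar\alpha(\delta_0)>\alpha^*+\xi$. We do not need $\bar\alpha$ to be monotone. For (iii),
let $\delta_0$ be a high prior predictive quantile of the distance, draw $\Theta_0$ by
rejection, and let $\mu_0,\Gamma_0$ be the prior mean and covariance. A universal quantile
level suffices, by the argument of Lemma~\ref{lem:cont}.

\begin{theorem}\label{thm:adapt}
There are integers $C_0$ and $M_0$, depending only on $\alpha^*$, such that the following
holds. Suppose Assumption~\ref{a:lc} holds with $M\ge M_0$, and run
Algorithm~\ref{alg:adapt} with
\begin{equation}\label{eq:gains}
  \rho=M^{-6},\qquad\gamma=M^{-3C_0},\qquad N=M^9/\gamma.
\end{equation}
Then, on a suitable probability space, with probability at least $1-1/M$:
\begin{enumerate}[(i)]
\item $\delta_-\le\delta_N\le\delta_+$ and $e_N\le1/M$;
\item the pairs $(\Theta_{jN},Y_{jN})$, $j=2,\ldots,M+1$, coincide with variables which,
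given the first $N$ iterations, are independent with law $\tilde\pi_{\delta_N}$.
\end{enumerate}
\end{theorem}

The total number of simulations is at most $(M+1)N$, a polynomial in $M$. In contrast,
\abcmcmc($\delta,S$) started from the prior accepts within $k$ iterations with
probability at most $kc_\delta/\vol(\T)$, for every $S$, because $\int a_w=c_\delta$.
Without adaptation, the first move alone is therefore as expensive as rejection
sampling.

\section{Regression correction in large samples}\label{sec:reg}

The tuned tolerance is generally too large for $\pi_{\delta_N}$ itself to be accurate.
Consider $Y_\theta\sim N(\theta,\eta^2I_p)$, the squared Euclidean distance and the limit of
a flat prior, so that $\Sigma_\delta=\{\eta^2+\delta/(p+2)\}I$. If $\delta\le p\eta^2/2$,
any proposal is accepted with probability at most $\P(\chi^2_p\le p/2)\le e^{-p/16}$.
Otherwise, for large $p$, the variance is inflated by about one half or more. We now show
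that regression correction avoids this trade-off.

In this section $Y_\theta\in\R^d$ is a vector of summaries, and
$D_\theta=|Y_\theta-y^*|^2$. The noise level $\eta$ is typically $n^{-1/2}$.

\begin{assumption}\label{a:reg}
For some $\eta,\omega\in(0,1)$, some $\theta_*\in\T$ and an integer $K$, we have
$p\le d\le K$, $\log(1/\eta)\le K$, and:
\begin{enumerate}[(i)]
\item $\T$ has diameter at most $K$ and contains the ball of radius $1/K$ about $\theta_*$.
\item On the closed $1/K$-neighbourhood $\T'$ of $\T$, there is a $C^2$ map
$b:\T'\to\R^d$ whose second derivative has norm at most $K$. The $p$ singular values of its
Jacobian $B$ at $\theta_*$ lie in $[1/K,K]$.
\item For $\theta\in\T$, one can couple $Y_\theta$ with $U\sim N(0,I_d)$, measurably in
$\theta$, so that
\[
  \P\big(|Y_\theta-b(\theta)-\eta V_\theta^{1/2}U|>\eta\omega\big)\le\omega.
\]
Here $\theta\mapsto V_\theta^{1/2}$ is $K$-Lipschitz, and $V=V_{\theta_*}$ has eigenvalues
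in $[1/K,K]$.
\item $y^*=b(\theta_*)+\eta z$ with $|z|\le K$.
\item $F(\theta)=|b(\theta)-b(\theta_*)|^2$ is convex on $\T'$.
\end{enumerate}
\end{assumption}

Conditions (i)--(iv) are quantitative forms of the usual regularity conditions, and (iii)
is a central limit theorem with error $\omega$ in the Prokhorov distance. Condition (v)
excludes spurious local minima. For a fixed model it holds on a neighbourhood of
$\theta_*$ which does not depend on $n$, because $F$ has Hessian $2B^\tr B$ at $\theta_*$.
Define
\[
  \I=B^\tr V^{-1}B,\qquad\beta=\I^{-1}B^\tr V^{-1},\qquad
  \Pi=N(\theta_*+\eta\beta z,\ \eta^2\I^{-1}).
\]
We call $\Pi$ the Gaussian large-sample posterior. It is the exact posterior of the
linearised Gaussian model under a flat prior. In fixed dimension, and under the density
conditions of \citet{li-a,li-b}, it is also the limit of the posterior given the summaries.

\begin{algo}\label{alg:reg}
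Given $K$ and $M$:
\begin{enumerate}[(i)]
\item Run Algorithm~\ref{alg:adapt} with \eqref{eq:gains}, $\alpha^*=0.1$,
$\lambda=p^{-2}$ and $\delta_0=K^8$. Draw $\Theta_0$ from the prior, and let
$\mu_0,\Gamma_0$ be the prior mean and covariance.
\item Let $\hat\beta$ be the slope in the least squares regression, with intercept, of
$\Theta_{jN}$ on $Y_{jN}$ for $j=2,\ldots,M+1$.
\item Report $\hat\Theta_j=\Theta_{jN}-\hat\beta(Y_{jN}-y^*)$ for $j=2,\ldots,M+1$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:reg}
There are absolute constants $C_1,C_2,C_3,K_0$ such that the following holds. Suppose
Assumption~\ref{a:reg} holds with $K\ge K_0$ and $\eta,\omega\le K^{-C_2}$. Then
Algorithm~\ref{alg:reg} with $M=K^{C_1}$ uses at most $K^{C_3}$ simulations, and its output
can be coupled with independent draws $\Theta_j^\circ\sim\Pi$ so that
\[
  \P\Big(\max_j|\hat\Theta_j-\Theta_j^\circ|_{\eta^2\I^{-1}}\le1/K\Big)\ge1-1/K.
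\]
\end{theorem}

The algorithm needs nothing about $b$, $V$, $\theta_*$ or $\eta$ beyond the bound $K$.
Suppose that $\eta=n^{-1/2}$ and that $\omega$ decays like a power of $n$. For a fixed
model we may take $K=\lceil\log n\rceil$, and the cost is a power of $\log n$ whose exponent
does not depend on the dimension. The theorem also allows $p$, $d$ and the regularity
constants to grow like a small power of $n$, and the cost remains polynomial in them.

\section{Discussion}

\citet{li-b} proved that the regression-corrected pseudo-posterior has the right limit in
fixed dimension, if the tolerance decreases at a suitable rate. Their statements on cost
concern the acceptance probability of a proposal which is already located and scaled
correctly, and they identify finding one as the main difficulty. The last step in the proof
of Theorem~\ref{thm:reg} uses the same linear-Gaussian cancellation as theirs. What is added
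here is that the algorithm finds the location, scale and tolerance itself, that all
simulations are counted, and that the dimension may grow.

\citet{lee} showed that \abcmcmc\ with local proposals often fails to be geometrically
ergodic. \citet{alpw22} derived polynomial rates for it from weak Poincar\'e inequalities,
assuming negative moments of the likelihood under the prior. We pass from
\eqref{eq:moment} to \eqref{eq:cov} by the same technique, which goes back to
\citet{rockner}; our contribution is to deduce the moment from the acceptance rate. The
explicit bounds of \citet{alpw24} for the exact random walk Metropolis algorithm use the
smallest acceptance probability rather than the mean.

Studying a chain through its accepted moves is the `speedy walk' idea of \citet{kls97}.
Lemma~\ref{lem:gap} is close to the analyses of the proximal sampler by \citet{chen} and
\citet{kook}. Shrinking a convex set, or cooling a log-concave law, while re-estimating its
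covariance in separate phases is due to \citet{bertsimas} and \citet{kalai}, who have exact
evaluations available. Two time scales are a standard device in stochastic approximation
\citep{borkar}. Recent non-asymptotic results on adaptation treat a preconditioner learnt in
a separate phase \citep{hird}, or increasingly rare updates of contractive kernels
\citep{hofstadler}. In Theorem~\ref{thm:adapt}, the target and the proposal both change at
every iteration, and the chain sees one random bit of the likelihood per simulation.

Our exponents are far too large to suggest practical step sizes. We have not covered the
equal, decreasing step sizes used by \citet{vihola-franks}, non-uniform priors, or other
cut-offs. Nor do we claim an advantage, under Assumption~\ref{a:reg}, over methods which use
the Gaussian form of the summaries directly.

\appendix

\section{Results used in the proofs}

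Here $C$ is universal, and $\Phi$ is the standard normal distribution function.
\begin{enumerate}[({F}1)]
\item Marginals of log-concave functions are log-concave \citep{prekopa}.
\item If $W$ is Gaussian, then $E\mapsto\Phi^{-1}\{\P(W\in E)\}$ is concave under Minkowski
combinations of convex sets \citep{ehrhard}.
\item A density proportional to $q_I(\uarg-\theta)$ times a log-concave function has
covariance at most $I$ \citep{brascamp}.
\item A log-concave law $\nu$ on $\R^p$ satisfies
$\var_\nu(f)\le C\log(p+1)\|\cov(\nu)\|\,\nu(|\nabla f|^2)$ \citep{klartag}.
\item If $X$ is log-concave and $s$ is a seminorm, then
$\P[s(X)>t\{\E s^2(X)\}^{1/2}]\le2e^{-t/C}$ \citep{borell}.
\item A $\pi$-reversible Markov kernel $P$ satisfies
$\|\sup_k|P^kf|\|_{L^2(\pi)}\le C\|f\|_{L^2(\pi)}$ \citep{stein}.
\item A convex body whose uniform law has covariance $I$ contains a unit ball
\citep{kls95}. Hence its surface area is at most $p$ times its volume.
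\item The variance ratio of two log-concave densities on $\R$ tends to one, uniformly, as
their total variation distance tends to zero. This follows by standardising one of them,
since weak convergence of such densities to a density implies convergence of moments
\citep{cule}.
\end{enumerate}

Let $P_w$ be the transition kernel of $(\Theta_k)$ in Algorithm~\ref{alg:mcmc}. The accepted
states form a Markov chain with kernel $J_w$, reversible with respect to $\nu_w$, where
\[
  J_w(\theta,\ud\theta')=\frac{q_S(\theta'-\theta)L_\delta(\theta')}{a_w(\theta)}\,
  \ud\theta',\qquad
  \nu_w=\frac{a_w\pi_\delta}{\alpha(w)}\le\frac{\pi_\delta}{\alpha(w)}.
\]

\section{Proof of Theorem \ref{thm:mixing}}

We drop the subscripts $w$ and $\delta$. Constants depend only on $\alpha$ and $r$.

\begin{lemma}\label{lem:gap}
Under the conditions of Theorem~\ref{thm:mixing}(i), the norm of $J$ on centred functions in
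$L^2(\nu)$ is at most $1-1/(C\Psi)$.
\end{lemma}

\begin{proof}
Choose coordinates in which $S=I$, and let $f$ be bounded with $\nu(f)=0$. The gradient of
$Jf$ at $\theta$ is the covariance of $f(\theta')$ and $\theta'$ under $J(\theta,\uarg)$.
By (F3), $|\nabla Jf|^2\le J(f^2)-(Jf)^2$. The law $\nu$ is log-concave by (F1), with
covariance at most $\Sigma/\alpha$. Thus (F4) gives
$\nu\{(Jf)^2\}\le C\Psi[\nu(f^2)-\nu\{(Jf)^2\}]$, and the claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:moment}]
Fix $r'=(r+\kappa)/2$, and let $V(t)=\vol\{L\ge e^{-t}\}$ for $t\ge0$. By (F1),
$h(t)=e^{-t}V(t)/c$ is a log-concave probability density. By Young's inequality,
\[
  \int_0^\infty e^{-t}h(t)\,\ud t=\frac1{2c}\int L^2\ge\frac1{2c}\int La\ge\frac\alpha2
  =\frac\kappa{1+\kappa}.
\]
Write the left side as $\kappa_0/(1+\kappa_0)$, so that $\kappa_0\ge\kappa$, and let
$h_0(t)=\kappa_0e^{-\kappa_0t}$. We compare $h$ with $h_0$ by the crossing argument of
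\citet{karlin}. The set $\{h>h_0\}$ is an interval, and $h-h_0$ is orthogonal to $1$ and
$e^{-t}$. Unless $h=h_0$ almost everywhere, the endpoints of the interval are therefore
positive and finite. Subtract from $e^{r't}$ the combination of $1$ and $e^{-t}$ which agrees
with it at these endpoints. As $u\mapsto u^{-r'}$ is convex, the remainder is negative inside
the interval and positive outside. Hence $\int e^{r't}h\le\int e^{r't}h_0\le C$. Since $V$ is
non-decreasing,
\begin{equation}\label{eq:V}
  V(t)\le Cc\,e^{(1-r')t}.
\end{equation}

Next, let $W\sim N(0,S)$ and define, for $t,v\ge0$,
\[
  g(\theta,t)=\P\{L(\theta+W)\ge e^{-t}\},\qquad
  V(t,v)=\vol\{\theta:g(\theta,t)\ge\Phi(-v)\}.
\]
By (F2), $\Phi^{-1}\circ g$ is concave, so $V(t,v)$ is log-concave by (F1). Because
$\int g(\theta,t)\ud\theta=V(t)$, Markov's inequality and \eqref{eq:V} give
$V(t,v)\le Cc\exp\{(1-r')t+v^2\}$.

Concavity lets us reduce the coefficient of $v^2$. We have $\pi(a\ge\alpha/2)\ge\alpha/2$,
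so $\vol\{a\ge\alpha/2\}\ge\alpha c/2$. On this set $g(\theta,t_0)\ge\Phi(-v_0)$, where
$e^{-t_0}=\Phi(-v_0)=\alpha/4$. Thus $V(t_0,v_0)\ge\alpha c/2$. Let $\eps=(1-r)/8$, and apply
the upper bound at $(t',v')=(1-\eps)(t_0,v_0)+\eps(t,v)$. This yields
\[
  V(t,v)\le\big\{V(t',v')/V(t_0,v_0)^{1-\eps}\big\}^{1/\eps}
  \le Cc\exp\{(1-r')t+2\eps v^2\}.
\]
Now
\[
  a(\theta)=\int_0^\infty e^{-t}g(\theta,t)\,\ud t
  \le\sum_{i,j\ge1}2e^{1-i}\,\Phi(1-j)\,1\{g(\theta,i)\ge\Phi(-j)\}.
\]
By subadditivity of $x\mapsto x^{1-r}$,
\[
  \int a^{1-r}\le C\sum_{i,j\ge1}e^{-(1-r)\{i+(j-1)^2/2\}}\,V(i,j)\le Cc.
\]
Finally, $a$ is log-concave, so $a^{-r}$ is convex and $a^{-r}\le q_S*a^{-r}$. Therefore
$\int La^{-r}\le\int(q_S*L)a^{-r}=\int a^{1-r}\le Cc$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cov}]
The Dirichlet form $\mathcal E(f)=\pi\{f(I-P)f\}$ equals $\alpha(w)\nu\{f(I-J)f\}$. For
$|f|\le1$ and $s>0$, Lemma~\ref{lem:gap} and \eqref{eq:moment} give
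\[
  \var_\pi(f)\le\pi[\{f-\nu(f)\}^2]\le s^{-1}\alpha(w)\var_\nu(f)+4\pi(a<s)
  \le C\Psi\mathcal E(f)/s+Cs^r.
\]
Choosing $s$ so that $Cs^r=\var_\pi(f)/2$, we get
$\mathcal E(f)\ge\var_\pi(f)^{1+1/r}/(C\Psi)$. The operator $P$ is positive, because $q_S$ is
a positive definite function. So $v_k=\var_\pi(P^kf)$ satisfies
$v_k-v_{k+1}\ge\mathcal E(P^kf)\ge v_k^{1+1/r}/(C\Psi)$. Then $v_k^{-1/r}$ increases by at
least $1/(C\Psi)$ at each step, and
\begin{equation}\label{eq:decay}
  \var_\pi(P^kf)\le C(\Psi/k)^r.
\end{equation}
Split the lag into two halves, and use reversibility and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}(ii)]
Fix $\kappa<\kappa'<\min(r,1)$. Let $\T$ be the ball of radius two, $\delta=1$, $S=p^{-4}I$
and $D_\theta=(|\theta|-U)_+$, where $U$ is exponential with rate $p/(1-\kappa')$. Then
$L(\theta)=\exp\{-p(|\theta|-1)_+/(1-\kappa')\}$ on $\T$, and
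\[
  V(t)/V(0)=\min\{1+(1-\kappa')t/p,\,2\}^p\le e^{(1-\kappa')t}.
\]
As $p\to\infty$, dominated convergence gives $c/V(0)\to1/\kappa'$ and
$\pi(L)\to2\kappa'/(1+\kappa')>\alpha$. On $\T$, $\log L$ is $Cp$-Lipschitz, while the
proposal increments have length of order $p^{-3/2}$. Hence $a\le\{1+o(1)\}L$ on $\T$, and
$a\ge\{1-o(1)\}L$ for $|\theta|\le3/2$. Thus $\alpha(w)>\alpha$ for large $p$. Also
$\Psi\le Cp^5$.

Let $k=p^j$, with a fixed integer $j>5r/(r-\kappa')$, and $E=\{0<L<1/k\}$. Then $\pi(E)\to0$,
while $(\log k)^2=o(p)$ implies
\[
  \pi(E)\ge\{V(1+\log k)-V(\log k)\}/(ekc)\ge k^{-\kappa'}/C.
\]
On $E$ we have $a\le2/k$, so $\pi(a^{-r})\to\infty$. From a point of $E$, the chain stays put
for $k$ steps with probability at least $1/C$. Hence the lag-$k$ autocovariance of $1_E$ is at
least $k^{-\kappa'}/C$, which is of larger order than $(\Psi/k)^r$.
\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}

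Let $\alpha_1=(\alpha^*/3)^3$ and $r=\alpha_1/3$, so that Theorem~\ref{thm:mixing}(i) applies
with $\alpha_1$ and $r$. Constants $C$, including those in exponents and in $O(\uarg)$, depend
only on $\alpha^*$, and not on $C_0$. We choose $C_0$ large compared with them, and then $M_0$
large compared with $C_0$. In particular, $e^{-M}\le\gamma^2$.

Let $\Delta(w,w')$ be the least $\zeta$ such that
$e^{-\zeta}\delta\le\delta'\le e^\zeta\delta$ and $e^{-\zeta}S\preceq S'\preceq e^\zeta S$.
Write $w'\le w$ if $\delta'\le\delta$ and $S'\preceq S$, and let
$e^\zeta w=(e^\zeta\delta,e^\zeta S)$. Put
$\B_\delta(R)=\{\theta:|\theta-m_\delta|_{\Sigma_\delta}\le R\}$. By (F5),
\begin{equation}\label{eq:tail}
  \pi_\delta\{\B_\delta(M^2/2)^c\}\le e^{-3M}.
\end{equation}

\subsection{Dependence on the parameters}

\begin{lemma}\label{lem:cont}
\begin{enumerate}[(i)]
\item The rate $\alpha(\delta,S)$ is non-increasing in $S$, and
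$\alpha(\delta,tS)\ge\alpha(\delta,S)^t\ge\alpha(\delta,S)-(t-1)$ for $t\ge1$.
\item If $3\delta_-/4\le\delta\le\delta'\le e^\zeta\delta$ with $\zeta\le M^{-2}$, then
$\pi_\delta\le e^{6M\zeta}\pi_{\delta'}$ and
\[
  |m_\delta-m_{\delta'}|_{\Sigma_{\delta'}}
  +\|\Sigma_{\delta'}^{-1/2}\Sigma_\delta\Sigma_{\delta'}^{-1/2}-I\|
  +|\bar\alpha(\delta)-\bar\alpha(\delta')|\le C(M\zeta)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\alpha(\delta,S)$ is the integral of $e^{-u^\tr Su/2}$ against a
positive measure which does not depend on $S$ and has mass $\pi_\delta(L_\delta)\le1$. Part (i)
follows from Jensen's inequality.

By (F1), $\log c_\delta$ is concave, so
$\log(c_{\delta'}/c_\delta)\le M(\delta'-\delta)/(\delta-\delta_-/2)\le6M\zeta$. Since
$L_\delta\le L_{\delta'}$, this gives the bound on $\pi_\delta$, and
$\chi^2(\pi_\delta\|\pi_{\delta'})\le CM\zeta$. Standardised linear functions have bounded
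fourth moments by (F5), so the Cauchy--Schwarz inequality bounds the differences of means and
covariances. Moreover,
$0\le c_{\delta'}\alpha(\delta',S)-c_\delta\alpha(\delta,S)\le2(c_{\delta'}-c_\delta)$ for all
$S$. With (i), this bounds the last term.
\end{proof}

Call $w=(\delta,S)$ \emph{admissible} if $\delta\ge4\delta_-/5$,
$S\succeq\lambda\Sigma_\delta/3$ and $\alpha(w)\ge\alpha_1$. Then $\Psi\le CM\log M$.

\begin{lemma}\label{lem:comp}
Let $w$ be admissible and $\theta\in\B=\B_\delta(2M^2)$.
\begin{enumerate}[(i)]
\item If $w'\le w$ and $\Delta(w,w')\le\zeta\le M^{-8}$, then
\[
  a_{w'}(\theta)\ge e^{-M^7\zeta}a_w(\theta),\qquad
  J_{w'}(\theta,\uarg)\le e^{M^7\zeta}J_w(\theta,\uarg).
\]
The laws of $(A_1,\Theta_1)$ given $\Theta_0=\theta$, under $w$ and under $w'$, differ by at
most $M^7\zeta$ in total variation.
\item With $\ell=M^9$, every measurable $f$ with values in $[0,1]$ satisfies
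\[
  \int_\B J_w(\theta,\ud\theta')\,J_w^{\ell-1}f(\theta')\le\nu_w(f)+e^{-M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta'\in[\delta_-/2,\delta]$, Assumption~\ref{a:lc}(iv) and \eqref{eq:tail} give
$\int_\B L_{\delta'}\ge e^{-M}c_\delta/2$. For $\theta'\in\B$ we have
$|\theta'-\theta|_S^2\le48M^5$. Also $q_S(0)c_\delta\ge\sup a_w\ge\alpha_1$. Hence
\begin{equation}\label{eq:floor}
  a_{(\delta',S)}(\theta)\ge e^{-M^6}\qquad(\theta\in\B,\ \delta_-/2\le\delta'\le\delta).
\end{equation}

For (i), put $w''=(\delta',S)$. The function $\delta\mapsto\log a_{(\delta,S)}(\theta)$ is
concave and non-positive. As in Lemma~\ref{lem:cont}, \eqref{eq:floor} therefore implies
$a_{w''}(\theta)\ge e^{-6M^6\zeta}a_w(\theta)$. Further,
\[
  e^{-\zeta|x|_S^2}\,q_S(x)\le q_{S'}(x)\le e^{p\zeta/2}q_S(x).
\]
If $X$ is the increment under $J_{w''}(\theta,\uarg)$, then
$\E\exp(|X|_S^2/4)\le2^{p/2}e^{M^6}$, so $\E|X|_S^2\le CM^6$. By Jensen's inequality,
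$a_{w'}(\theta)\ge e^{-CM^6\zeta}a_{w''}(\theta)$. Thus the density of accepted moves under
$w'$ is at most $e^{M\zeta}$ times that under $w$, and its mass is at least $e^{-CM^6\zeta}$
times as large. All three claims follow.

For (ii), the density of $J_w(\theta,\uarg)$ with respect to $\nu_w$ is at most
$q_S(0)c_\delta e^{2M^6}$ on $\B$, by \eqref{eq:floor}. Since Gaussian laws maximise entropy
for a given covariance,
$c_\delta\le1/\sup\pi_\delta\le(2\pi e)^{p/2}(\det\Sigma_\delta)^{1/2}$. So
$q_S(0)c_\delta\le(3eM)^{M/2}$, and the density is at most $e^{3M^6}$ on $\B$. By
Lemma~\ref{lem:gap}, the left side of (ii) is at most
$\nu_w(f)+\exp\{3M^6-(\ell-1)/M^2\}$.
\end{proof}

\subsection{Holding times of the adaptive chain}

Let $\F_k$ be the history up to iteration $k$. Put $w_k=(\delta_k,\lambda\Gamma_k)$,
$N'=(M+1)N$ and $h=M^{-32}/\gamma$. Let $\sigma$ be the first $k\ge0$ at which one of the
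following occurs:
\begin{enumerate}[({S}1)]
\item $\delta_k\notin[\delta_-,\delta_0\exp(M^{-4})]$, or $e_k>1/2$;
\item $\Theta_k\notin\B_{\delta_k}(M^2)$;
\item the last $h$ iterations were all rejections.
\end{enumerate}
If (S1) does not occur at $k$, then by Lemma~\ref{lem:cont} every $w$ with
$\Delta(w,w_k)\le M^{-8}$ is admissible. For $1\le k<\sigma$ we have
$|\Theta_k-\mu_{k-1}|^2_{\Gamma_{k-1}}\le CM^4$, so
\begin{equation}\label{eq:slow}
  \Delta(w_{k-1},w_k)\le\gamma M^5.
\end{equation}

Let $\tau_0=0$, let $\tau_1<\tau_2<\cdots$ be the acceptance times, and put
$X_i=\Theta_{\tau_i}$. Let $H_i\le h$ be the number of $k$ with
$\tau_i\le k<\min(\tau_{i+1},\sigma)$. The run is longer than $1/\gamma$, so we must bound the
probability of a long holding time by much less than $\gamma$. A coupling with a non-adaptive
chain has too large an error for this. We use a multiplicative comparison instead.

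\begin{lemma}\label{lem:hold}
There is an event $\Omega_0\in\F_0$ with $\P(\Omega_0)\ge1-M^{-3}$ such that
\begin{align}
  \P(\Omega_0,\ H_i\ge t)&\le M^Ct^{-1-r}\qquad(i\ge0,\ t\ge1),\label{eq:hold}\\
  \P(\Omega_0,\ \sigma\le N',\ \text{\emph{(S2)} or \emph{(S3)} occurs at }\sigma)
  &\le M^C\gamma^r.\label{eq:s23}
\end{align}
\end{lemma}

\begin{proof}
Fix $i$, let $j=\max(i-\ell,0)$, and condition on $\F_{\tau_j}$ on the event $\tau_j<\sigma$.
Put $\zeta=M^{-17}$ and $w=(\delta,S)=e^\zeta w_{\tau_j}$, which is admissible. There are at
most $(\ell+1)h$ times $k$ with $\tau_j\le k<\min(\tau_{i+1},\sigma)$. By \eqref{eq:slow}, they
all satisfy $w_k\le w$, $\Delta(w_k,w)\le2\zeta$ and $\Theta_k\in\B=\B_\delta(2M^2)$.

Given $\F_k$ and $A_{k+1}=1$, the new state has law $J_{w_k}(\Theta_k,\uarg)$. Summing over the
time of the next acceptance, Lemma~\ref{lem:comp}(i) gives, for $f\ge0$ and $j\le l<i$,
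\[
  \E\{f(X_{l+1})1(\tau_{l+1}\le\sigma)\mid\F_{\tau_l}\}
  \le e^{2M^7\zeta}\,1(\tau_l\le\sigma,\ X_l\in\B)\,J_wf(X_l).
\]
We iterate this bound, noting that $e^{2\ell M^7\zeta}\le2$. If $i\ge\ell$ and $0\le f\le1$,
Lemma~\ref{lem:comp}(ii) yields
\begin{equation}\label{eq:dom}
  \E\{f(X_i)1(\tau_i\le\sigma)\mid\F_{\tau_j}\}\le2\nu_w(f)+2e^{-M}.
\end{equation}
If $i<\ell$, then $w=e^\zeta w_0$ is deterministic, and we define
$\Omega_0=\{a_w(\Theta_0)\ge M^{-4/r}\}$. Since $\pi_{\delta_0}\le2\pi_\delta$,
\eqref{eq:moment} gives $\P(\Omega_0^c)\le CM^{-4}$. The law of $\Theta_0$ restricted to
$\Omega_0$ is at most $2M^{4/r}\nu_w$, and $\nu_w$ is invariant for $J_w$. So in this case
\begin{equation}\label{eq:dom0}
  \E\{f(X_i)1(\tau_i\le\sigma)1_{\Omega_0}\}\le4M^{4/r}\nu_w(f).
\end{equation}

By Lemma~\ref{lem:comp}(i), $\P(H_i\ge t\mid\F_{\tau_i})\le\{1-a_w(X_i)/2\}^{t-1}$. By
\eqref{eq:moment},
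\[
  \nu_w\{(1-a_w/2)^{t-1}\}\le C\pi_\delta(a_we^{-ta_w/2})
  \le Ct^{-1-r}\pi_\delta(a_w^{-r})\le Ct^{-1-r}.
\]
As $H_i\le h$ and $e^{-M}\le h^{-2}$, this proves \eqref{eq:hold}.

If (S3) occurs at $\sigma\le N'$, then $H_i=h$ for some $i\le N'$. On $\Omega_0$, this has
probability at most $N'M^Ch^{-1-r}\le M^C\gamma^r$. If (S2) occurs at $\sigma>0$ and
$\tau_i\le\sigma<\tau_{i+1}$, then $X_i\notin\B_\delta(M^2/2)$ by Lemma~\ref{lem:cont}, where
$\delta$ is the tolerance attached to $i$ above. By \eqref{eq:tail}, \eqref{eq:dom} and
\eqref{eq:dom0}, the total probability of this on $\Omega_0$ is at most $N'M^Ce^{-M}$. The case
$\sigma=0$ is covered by \eqref{eq:tail}.
\end{proof}

\subsection{Local averages}

Let $n_1=\gamma^{-1/3}$ and $\eps=M^{-2}$. Divide $\{1,\ldots,N\}$ into consecutive blocks
$\{k_0+1,\ldots,k_0+n_1\}$. For each block, put
$u(\theta)=\Sigma_{\delta_{k_0}}^{-1/2}(\theta-m_{\delta_{k_0}})$. Call the block \emph{bad} if
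$k_0+n_1<\sigma$ and the block average of one of
\begin{equation}\label{eq:three}
  A_k-\alpha(w_{k_0}),\qquad u(\Theta_k),\qquad u(\Theta_k)u(\Theta_k)^\tr-I
\end{equation}
has norm greater than $\eps$.

\begin{lemma}\label{lem:blocks}
The total length $T$ of the bad blocks satisfies $\E(T1_{\Omega_0})\le NM^C\gamma^{r/3}$.
\end{lemma}

\begin{proof}
Let $n_0=M^{-7}n_1$. A bad block with fewer than $\ell$ acceptances in its first $n_0$
iterations meets a holding period with $H_i\ge n_0/\ell$. Each holding period meets at most
$2+H_i/n_1$ blocks before $\sigma$. By \eqref{eq:hold}, such blocks contribute at most
\[
  \sum_{i\le N}\E\{(2n_1+H_i)1(H_i\ge n_0/\ell)1_{\Omega_0}\}\le NM^Cn_1^{-r}.
\]

For the other bad blocks, condition on $\F_{k_0}$ on the event $k_0<\sigma$. Couple the
algorithm with the chain whose parameter is fixed at $w=w_{k_0}$. We compare both with
$e^\zeta w$, where $\zeta=n_1\gamma M^5$. By \eqref{eq:slow} and Lemma~\ref{lem:comp}(i), the
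two separate within the block and before $\sigma$ with probability at most
$4n_1M^7\zeta=4M^{12}\gamma^{1/3}$.

Suppose that the block is bad and that they do not separate. Then the fixed chain stays in
$\B=\B_{\delta_{k_0}}(2M^2)$, and makes its $\ell$th acceptance within $n_0$ steps. One of the
averages of \eqref{eq:three} over the following $n_1-n_0$ steps exceeds $\eps/2$ in norm,
because the other $n_0$ terms contribute at most $CM^4n_0/n_1$. By Lemma~\ref{lem:comp}(ii) and
the strong Markov property, this has probability at most $e^{-M}+p_*/\alpha_1$. Here $p_*$ is
the probability of the same deviation for the stationary chain, with $u$ replaced by $u1_\B$.

The truncation changes the means by at most $e^{-M}$, by \eqref{eq:tail} and (F5). There are at
most $3M^2$ coordinates, each bounded by $CM^4$. By reversibility,
$\cov(A_k,A_{k+l+1})=\cov\{a_w(\Theta_0),a_w(\Theta_l)\}$ for $l\ge0$. So \eqref{eq:cov} and
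Chebyshev's inequality give $p_*\le M^Cn_1^{-r}$. Summing over the blocks completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}(i)}

By \eqref{eq:s23}, Lemma~\ref{lem:blocks} and Markov's inequality, the following hold
simultaneously with probability at least $1-M^{-3}-M^C\gamma^{r/3}\ge1-2M^{-3}$. First,
$T\le M^{-7}/\gamma$. Second, if $\sigma\le N'$, then neither (S2) nor (S3) occurs at $\sigma$.
We argue deterministically on this event, for times up to and including $\min(N,\sigma)$.

Divide the first $N$ iterations into $M^9$ \emph{stages} of length $1/\gamma$. Within a stage,
$\log\delta_k$ moves by at most $\rho$. By Lemma~\ref{lem:cont}, the standardised mean and
covariance of $\pi_{\delta_k}$, and $\bar\alpha(\delta_k)$, then move by
$O(M^{-5/2})=O(\eps)$.

Consider a stage starting at time $s$, in coordinates where $m_{\delta_s}=0$ and
$\Sigma_{\delta_s}=I$. The matrix $Q_k=\Gamma_k+\mu_k\mu_k^\tr$ satisfies
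\[
  Q_k=(1-\gamma)Q_{k-1}+\gamma\Theta_k\Theta_k^\tr
  +\gamma^2(\Theta_k-\mu_{k-1})(\Theta_k-\mu_{k-1})^\tr.
\]
Solve this recursion, and that of $\mu_k$, as geometrically weighted sums. All summands
$\Theta_j$ and $\Theta_j\Theta_j^\tr$ are $O(M^4)$. The bad blocks, the current block, the
$\gamma^2$ terms and the variation of the weights within blocks thus contribute
$O\{M^4(M^{-7}+\gamma n_1)\}=O(\eps)$. On every other block, the averages of $\Theta_j$ and
$\Theta_j\Theta_j^\tr-I$ are $O(\eps)$. With $x=(1-\gamma)^{k-s}$, we obtain
\[
  \mu_k=x\mu_s+O(\eps),\qquad
  \Gamma_k-I=x(\Gamma_s-I)+x(1-x)\mu_s\mu_s^\tr+O(\eps).
\]
As $e_s\le1/2$, this gives $e_k\le\tfrac12x(3-x)e_s+C\eps$. The factor $\tfrac12x(3-x)$ is at
most one, and at the end of the stage, where $x\le1/e$, it is at most $1/2$. Hence
\begin{equation}\label{eq:track}
  e_k\le2^{-j}/4+C\eps\qquad\text{once $j$ stages are complete.}
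\end{equation}

During the first $M$ stages, $\log\delta_k$ moves by at most $M^{-5}$. Afterwards,
\eqref{eq:track} and Lemma~\ref{lem:cont}(i) give $\alpha(w_k)=\bar\alpha(\delta_k)+O(\eps)$.
Each later complete stage therefore satisfies
\[
  \log\delta_{s+1/\gamma}-\log\delta_s=\rho\{\alpha^*-\bar\alpha(\delta_s)+O(\eps)\}.
\]
When $\log\delta$ moves by at most $2M^{-4}$, $\bar\alpha$ changes by at most
$CM^{-3/2}<\xi/4$. So $\log(\delta_+/\delta_-)>2M^{-4}$, and such a stage
\begin{itemize}
\item lowers $\log\delta$ by at least $\rho\xi/2$, if
$\log\delta_s\in[\log\delta_+-M^{-4},\log\delta_0+M^{-4}]$;
\item raises $\log\delta$, if $\log\delta_s\in[\log\delta_-,\log\delta_-+M^{-4}]$.
\end{itemize}
Consequently
$\log\delta_-+M^{-4}-2\rho\le\log\delta_k\le\log\delta_0+M^{-5}+\rho$ throughout. Together with
\eqref{eq:track}, this excludes (S1) up to time $\min(N,\sigma)$. The parameters are constant
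after time $N$, so we have shown that
\begin{equation}\label{eq:sigma}
  \P(\sigma\le N')\le2M^{-3}.
\end{equation}
Within $M+2(M+1)/(\rho\xi)<M^9$ stages, $\log\delta_s$ falls below $\log\delta_+-M^{-4}$. All
later stages end below $\log\delta_+-M^{-4}+\rho$. Hence $\delta_N\le\delta_+$, and
$e_N\le1/M$ by \eqref{eq:track}.\qed

\subsection{Proof of Theorem \ref{thm:adapt}(ii)}

Write $w=w_N=(\delta,S)$. For $1\le j\le M$, condition on $\F_{jN}$ on the event $\sigma>jN$.
Let $E$ be the event that the next accepted state lies in $\B_\delta(2M^2)$, and that $\ell$
acceptances occur within $N/2$ steps. It contains $\{\sigma>N'\}$, because $\ell h\le N/2$.

For $f(\theta,y)$ with values in $[0,1]$, let
$\bar f(\theta)=\E\{f(\theta,Y_\theta)\mid D_\theta\le\delta\}-\tilde\pi_\delta(f)$. Given the
path of $(\Theta_k,A_k)$, a pseudo-observation accepted at $\theta$ after time $jN$ has the law
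of $Y_\theta$ given $D_\theta\le\delta$. The strong Markov property at the $\ell$th acceptance
and Lemma~\ref{lem:comp}(ii) thus give
\[
  \big|\E\{f(\Theta_{(j+1)N},Y_{(j+1)N})\mid\F_{jN}\}-\tilde\pi_\delta(f)\big|
  \le\P(E^c\mid\F_{jN})+\nu_w\Big(\sup_{k\ge N/2}|P_w^k\bar f|\Big)+e^{-M}.
\]
By (F6) and \eqref{eq:decay}, the middle term is at most $C(M^2/N)^{r/2}\le M^{-3}$, uniformly
in $f$. By \eqref{eq:sigma}, the conditional law of each retained pair is therefore at expected
total variation distance at most $4M^{-3}$ from $\tilde\pi_\delta$. We couple the $M$ pairs in
turn. The total probability that (i) or (ii) fails is at most $2M^{-3}+4M^{-2}\le1/M$.\qed

\section{Proof of Theorem \ref{thm:reg}}

We construct a log-concave surrogate of the simulator, apply Theorem~\ref{thm:adapt} to it, and
show that the algorithm makes the same decisions for both. Assume that $\theta_*=0$ and
$b(0)=0$. Constants $C$ are now absolute and do not depend on $C_1$ or $C_2$. We write
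$x\lesssim y$ for $x\le K^Cy$. We choose $C_1$ large, then $C_2$, and then $K_0$.

\subsection{The surrogate}

Taylor's theorem near zero, and convexity of $F$ along rays, give
$|\theta|^2\lesssim F(\theta)\lesssim|\theta|^2$ on $\T'$. Also $F\le CK^6$ there. Put
$F=\infty$ outside $\T'$. With $B^+=(B^\tr B)^{-1}B^\tr$, define
\[
  Z=V^{1/2}U-z,\qquad Z_\perp=Z-BB^+Z,\qquad\vartheta=\theta+\eta B^+Z,\qquad
  G(\theta,U)=F(\vartheta)+\eta^2|Z_\perp|^2.
\]
The surrogate has output $(\theta,U)$ and distance $G$, where an infinite distance means
rejection. Since $G$ is convex, Assumption~\ref{a:lc}(i) holds for it. In the rest of the proof,
$L_\delta$, $c_\delta$, $\pi_\delta$, $\tilde\pi_\delta$ and $\bar\alpha$ refer to the surrogate.

Call $U$ \emph{typical} if $|U|\le K^2$. This fails with probability at most $e^{-K^3}$, and it
implies $|Z|\lesssim1$ and $\vartheta\in\T'$ for $\theta\in\T$. If $U$ is typical and the
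coupling in Assumption~\ref{a:reg}(iii) succeeds, then Taylor's theorem gives
\begin{equation}\label{eq:expand}
  |Y_\theta-y^*-b(\vartheta)-\eta Z_\perp|\lesssim\eta(|\vartheta|+\eta+\omega).
\end{equation}
As $Z_\perp$ is orthogonal to the range of $B$, we have
$|b(\vartheta)^\tr Z_\perp|\lesssim|\vartheta|^2\lesssim G$. Hence
\begin{equation}\label{eq:close}
  |D_\theta^{1/2}-G^{1/2}|\lesssim\eta G^{1/2}+\eta(\eta+\omega).
\end{equation}

\subsection{The tuned tolerance}

The event $G\le\delta$ implies $|\vartheta|\lesssim\delta^{1/2}$, and $B^+Z$ is Gaussian with
covariance at least $K^{-3}I$. So
$\bar\alpha(\delta)\le\sup L_\delta\lesssim\delta^{1/2}/\eta$.

Next let $K^{C}\eta^2\le\delta\le\delta_0$ with $C$ large, and put
$\A=\{\theta\in\T:F(\theta)\le\delta\}$. This convex set contains a ball about zero of radius
$s$, where $\delta^{1/2}\lesssim s$. For typical $U$, the shift $\eta B^+Z$ is at most
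$K^{-3}s/2$ in norm, and $\eta^2|Z_\perp|^2\le K^{-3}\delta/2$. By convexity of $F$,
\[
  (1-K^{-3})\A\subset\{\theta\in\T:G(\theta,U)\le\delta\}\subset(1+K^{-3})\A.
\]
Since $\vol(\T)/\vol(\A)\le(K/\eta)^p\le e^{2K^2}$, it follows that
$\int|L_\delta-1_\A|\le\vol(\A)/K$. Choose coordinates in which a uniform point $X$ of $\A$ has
covariance $I$. Applying (F8) to one-dimensional marginals gives $\Sigma_\delta\preceq1.1I$.
Let $W\sim N(0,1.1p^{-2}I)$, and let $\mathrm n$ be the outer normal of $\A$. By (F7),
\[
  \P(X+W\notin\A)\le\frac1{\vol(\A)}\int_{\partial\A}\E(W^\tr\mathrm n)_+
  \le\Big(\frac{1.1}{2\pi}\Big)^{1/2}<0.42.
\]
By Lemma~\ref{lem:cont}(i), $\bar\alpha(\delta)\ge0.58-C/K>1/2$.

We have $c_\delta>0$ for all $\delta>0$, so $\bar\alpha$ is continuous, by the proof of
Lemma~\ref{lem:cont}. Thus Assumption~\ref{a:lc}(ii) holds with $\xi=0.05$ and
\begin{equation}\label{eq:window}
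  \eta^2\lesssim\delta_-<\delta_+\lesssim\eta^2.
\end{equation}
For a suitable $C$, the conditions $|\theta|\le K^{-C}\eta$ and $|U-V^{-1/2}z|\le K^{-C}$ imply
$G\le\delta_-/2$. Hence $\log\{\vol(\T)/c_{\delta_-/2}\}\lesssim1$, and
Assumption~\ref{a:lc}(iv) holds with $M=K^{C_1}$. Finally, $L_{\delta_0}\ge1-e^{-K^3}$ on $\T$.
So $e_0\le1/4$, and we may replace the prior draw by a draw from $\pi_{\delta_0}$, at the cost
of an event of probability $e^{-K^3}$. Theorem~\ref{thm:adapt} now applies to the surrogate.

\subsection{Coupling of the two runs}

Run the algorithm on the simulator and on the surrogate, with the same proposals and coupled
noise, until their decisions differ. Let $\sigma$ refer to the surrogate run. By
\eqref{eq:close} and \eqref{eq:window}, a first difference at iteration $k+1\le\sigma$ requires
one of three events: $U$ is not typical, the coupling of the noise fails, or
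$|\log(G/\delta_k)|<\zeta$, for some fixed $\zeta\lesssim\eta+\omega$. Apply
Lemma~\ref{lem:comp}(i) to the tolerances $e^{\pm\zeta}\delta_k$. It shows that the third event
has conditional probability at most $2M^7\zeta$. By \eqref{eq:sigma}, none of the three events
occurs up to time $N'$, except with probability
\[
  N'(e^{-K^3}+\omega+2M^7\zeta)+2M^{-3}\le K^{-2}.
\]
Outside an event of probability $CK^{-2}$, we may therefore treat the retained pairs
$(\theta,U)$ as independent draws from $\tilde\pi_\delta$, given
$\delta=\delta_N\in[\delta_-,\delta_+]$. The actual summaries of these draws satisfy
\eqref{eq:expand}.

\subsection{The regression}

Put $x=\theta/\eta$, $y=Bx+Z$ and $t=\delta/\eta^2$, so that $1\lesssim t\lesssim1$. Let
$\Lambda$ be the product of Lebesgue measure for $x\in\R^p$ and the law of $U$. Then
$\tilde\pi_\delta$ is $\Lambda$ conditioned on $\{\theta\in\T,\,G\le\delta\}$. Let $\Lambda_t$
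be $\Lambda$ conditioned on $\{|y|^2\le t\}$. Completing the square shows that, under
$\Lambda_t$,
\begin{equation}\label{eq:linear}
  x=\beta(y+z)+R,\qquad R\sim N(0,\I^{-1})\text{ independent of }y.
\end{equation}
Moreover, the density of $y$ on the ball is proportional to $e^{-Q(y+z)}$, for a quadratic form
$Q$ of norm at most $K$. Its logarithm is $K^C$-Lipschitz for $|y|^2\le2t$. By scaling, for
$|\eps|\le1/2$,
\begin{equation}\label{eq:shell}
  \big|\log\Lambda\{|y|^2\le(1+\eps)t\}-\log\Lambda\{|y|^2\le t\}\big|\lesssim|\eps|.
\end{equation}

We have $|y|^2=|B\vartheta/\eta|^2+|Z_\perp|^2$. If $G\le\delta$ or $|y|^2\le2t$, then
$|\vartheta|\lesssim\eta$, and so $|G/\eta^2-|y|^2|\lesssim\eta$. Also
$\Lambda_t(\theta\notin\T)\lesssim\eta$, by \eqref{eq:linear} and Markov's inequality. With
\eqref{eq:shell}, this shows that $\tilde\pi_\delta$ and $\Lambda_t$ differ by at most
$K^C\eta$ in total variation. At a further cost $MK^C\eta\le K^{-2}$, we may thus take the
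retained points $(x_j,y_j,R_j)$ to be independent draws from $\Lambda_t$.

The covariance of $y$ under $\Lambda_t$ is at least $K^{-C}I$. Indeed, by \eqref{eq:shell}, $y$
is at distance at least $K^{-C}$ from the boundary of the ball with probability at least $1/2$.
The chord through such a point in a given direction has length at least $K^{-C}$. The
conditional density on that chord has a $K^C$-Lipschitz logarithm, so it is at most $K^C$, and
its variance is at least $K^{-C}$.

By Chebyshev's inequality and Gaussian tail bounds, the following now hold with probability at
least $1-K^{-2}$. The sample covariance of the $y_j$ is at least $K^{-C}I$, their sample
cross-covariance with the $R_j$ has norm at most $K^CM^{-1/2}$, and $\max_j|R_j|\lesssim1$. By
\eqref{eq:expand}, the actual regressors satisfy
$|(Y_{jN}-y^*)/\eta-y_j|\lesssim\eta+\omega$. It follows from \eqref{eq:linear} that
$\|\hat\beta-\beta\|\lesssim M^{-1/2}+\eta+\omega$, and then that
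\[
  \max_j\big|\hat\Theta_j-\eta(\beta z+R_j)\big|_{\eta^2\I^{-1}}
  \lesssim M^{-1/2}+\eta+\omega.
\]
The variables $\Theta_j^\circ=\eta(\beta z+R_j)$ are independent with law $\Pi$, whatever the
value of $\delta$. For $C_1$ and $C_2$ large, the last bound is at most $1/K$. The exceptional
events have total probability at most $CK^{-2}\le1/K$, and the number of simulations is at most
$N'\le K^{C_3}$.\qed

\begin{thebibliography}{99}
\small
\bibitem[Andrieu et~al.(2022)]{alpw22}
C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Comparison of Markov chains via weak Poincar\'e
inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.
\bibitem[Andrieu et~al.(2024)]{alpw24}
C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Explicit convergence bounds for Metropolis Markov
chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem[Barber et~al.(2015)]{barber}
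S.~Barber, J.~Voss and M.~Webster. The rate of convergence for approximate Bayesian
computation. \emph{Electron. J. Stat.} 9, 2015.
\bibitem[Beaumont et~al.(2002)]{beaumont}
M.~A.~Beaumont, W.~Zhang and D.~J.~Balding. Approximate Bayesian computation in population
genetics. \emph{Genetics} 162, 2002.
\bibitem[Bertsimas and Vempala(2004)]{bertsimas}
D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM} 51, 2004.
\bibitem[Borell(1974)]{borell}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem[Borkar(1997)]{borkar}
V.~S.~Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29,
1997.
\bibitem[Brascamp and Lieb(1976)]{brascamp}
H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler
theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Chen et~al.(2022)]{chen}
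Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for
sampling. \emph{Conference on Learning Theory}, 2022.
\bibitem[Cule and Samworth(2010)]{cule}
M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator
of a multidimensional density. \emph{Electron. J. Stat.} 4, 2010.
\bibitem[Ehrhard(1983)]{ehrhard}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem[Frazier et~al.(2018)]{frazier}
D.~T.~Frazier, G.~M.~Martin, C.~P.~Robert and J.~Rousseau. Asymptotic properties of approximate
Bayesian computation. \emph{Biometrika} 105, 2018.
\bibitem[Haario et~al.(2001)]{haario}
H.~Haario, E.~Saksman and J.~Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli} 7,
2001.
\bibitem[Hird et~al.(2026)]{hird}
M.~Hird, F.~Maire and J.~Negrea. A non-asymptotic analysis for learning and applying a
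preconditioner in MCMC. arXiv:2602.10714, 2026.
\bibitem[Hofstadler and Rudolf(2026)]{hofstadler}
J.~Hofstadler and D.~Rudolf. Error bounds for simultaneous Wasserstein contractive adaptive
increasingly rare MCMC. arXiv:2606.30018, 2026.
\bibitem[Kalai and Vempala(2006)]{kalai}
A.~T.~Kalai and S.~Vempala. Simulated annealing for convex optimization.
\emph{Math. Oper. Res.} 31, 2006.
\bibitem[Kannan et~al.(1995)]{kls95}
R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a
localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem[Kannan et~al.(1997)]{kls97}
R.~Kannan, L.~Lov\'asz and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for
convex bodies. \emph{Random Structures Algorithms} 11, 1997.
\bibitem[Karlin and Novikoff(1963)]{karlin}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1963.
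\bibitem[Klartag(2023)]{klartag}
B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inven. Anal.}, 2023.
\bibitem[Kook et~al.(2024)]{kook}
Y.~Kook, S.~S.~Vempala and M.~S.~Zhang. In-and-Out: algorithmic diffusion for sampling convex
bodies. arXiv:2405.01425, 2024.
\bibitem[Lee and {\L}atuszy\'nski(2014)]{lee}
A.~Lee and K.~{\L}atuszy\'nski. Variance bounding and geometric ergodicity of Markov chain Monte
Carlo kernels for approximate Bayesian computation. \emph{Biometrika} 101, 2014.
\bibitem[Li and Fearnhead(2018a)]{li-a}
W.~Li and P.~Fearnhead. On the asymptotic efficiency of approximate Bayesian computation
estimators. \emph{Biometrika} 105, 2018a.
\bibitem[Li and Fearnhead(2018b)]{li-b}
W.~Li and P.~Fearnhead. Convergence of regression-adjusted approximate Bayesian computation.
\emph{Biometrika} 105, 2018b.
\bibitem[Marjoram et~al.(2003)]{marjoram}
P.~Marjoram, J.~Molitor, V.~Plagnol and S.~Tavar\'e. Markov chain Monte Carlo without
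likelihoods. \emph{Proc. Natl. Acad. Sci. USA} 100, 2003.
\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34,
1973.
\bibitem[R\"ockner and Wang(2001)]{rockner}
M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov
semigroups. \emph{J. Funct. Anal.} 185, 2001.
\bibitem[Stein(1961)]{stein}
E.~M.~Stein. On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA} 47, 1961.
\bibitem[Vihola and Franks(2020)]{vihola-franks}
M.~Vihola and J.~Franks. On the use of approximate Bayesian computation Markov chain Monte Carlo
with inflated tolerance and post-correction. \emph{Biometrika} 107, 2020. arXiv:1902.00412.
\end{thebibliography}

\end{document}
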